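# TIGHT BOUNDS ON PRICE CHANGES FOR MIXED FRACTIONAL PACKING AND COVERING WITH APPROXIMATE BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Jansen's algorithm solves mixed fractional packing and covering problems with $M$ constraints of each type to accuracy $\epsilon$ by sending $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ price vectors to an oracle. We determine how many individual prices any algorithm must change from call to call. For large $M$ and small $\epsilon$ the answer is $\Theta(M^2\ln(1+1/(M\epsilon^2)))$, which is $\Theta(M\epsilon^{-2})$ when $\epsilon\ge M^{-1/2}$. This holds under worst-case admissible answers for both of Jansen's oracles: the feasibility oracle with tolerance at most $\epsilon/2$, and the block solver with tolerance between $\epsilon/32$ and $\epsilon/2$. The lower bound allows randomization, unlimited computation and any number of calls, and it uses linear instances of constant width. The matching algorithm is deterministic. It has linear overhead per call for $\epsilon\ge M^{-1/2}$; for smaller $\epsilon$ we do not bound its computation. For exact block solvers we prove the weaker lower bound $\Omega(M^2\ln(1+\epsilon^{-2/3}/M))$.

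**Keywords:** Price-directive decomposition, lower bounds, approximation algorithms.

## 1 Introduction.

Let $B$ be a nonempty convex compact set, and let $f,g:B\to\mathbb R_+^M$ be continuous, with convex and concave components respectively. Write $e$ for the all-ones vector. The problem $(MPC_\epsilon)$ asks either for a point $x\in B$ with $f(x)\le(1+\epsilon)e$ and $g(x)\ge(1-\epsilon)e$, or for a correct report that no $x\in B$ has $f(x)\le e$ and $g(x)\ge e$.

The set $B$ is accessible only through an oracle, which receives prices $z=(p,q)\in\mathbb R_+^{2M}$. Jansen [9] uses either of two oracles with tolerance $t$:

- $FEAS(p,q,t)$ returns $\hat x\in B$ with $p^Tf(\hat x)\le(1+t)e^Tp$ and $q^Tg(\hat x)\ge e^Tq/(1+t)$. It may report failure if no point of $B$ satisfies both inequalities with $t=0$.
- $ABS(p,q,t)$ returns $\hat x\in B$ with $p^Tf(\hat x)\le(1+t)\Lambda(p,q)$ and $q^Tg(\hat x)\ge e^Tq/(1+t)$, where $\Lambda(p,q)=\min\{p^Tf(x)\mid x\in B,\ q^Tg(x)\ge e^Tq\}$. It reports failure if this minimum is over the empty set.

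One call to $ABS$ implements $FEAS$. Both specifications are invariant under scaling, so we do not normalize prices. As in [9], an algorithm must work whichever admissible answers it receives. In particular, the oracle may remember earlier calls.

Answering a question of Young [21], Jansen solved $(MPC_\epsilon)$ with $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ calls, independently of the width. He recomputes the price vector before each call. Diedrich and Jansen [5] reduced the number of calls to $O(M(\ln M+\epsilon^{-2}\ln\epsilon^{-1}))$.

The classical lower bounds also count calls. Grigoriadis and Khachiyan [7] showed that $\Omega(M)$ coordination steps are needed. Klein and Young [11] proved the bound $\Omega(\min\{\rho\epsilon^{-2}\ln M,\ M^{1/2-c}\})$, for any fixed $c>0$, for Dantzig–Wolfe-type algorithms on instances of width $O(\rho)$. Neither bound gives the product $M\epsilon^{-2}$. On instances of bounded width no count of calls can give it, since cutting plane methods [19] need only $O(M\ln(M\epsilon^{-1}))$ calls. For pure packing programs with an explicit matrix, the dependence on the accuracy has been lowered to about $\epsilon^{-1}$ [1]. Diakonikolas and Kornowski [4] showed that this is the right order, up to logarithms, for the number of matrix–vector products in deterministic methods.

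We study the work of passing prices to the oracle. Let $\|v\|_0$ be the number of nonzero entries of $v$. The calls $z^1,z^2,\dots$ make $2M+\sum_{j>1}\|z^j-z^{j-1}\|_0$ *price changes*. A coordinator that keeps its prices in an array spends at least this much time. If the oracle is a dynamic data structure, this is the number of updates it receives. Fast implementations of multiplicative weights methods rely on the fact that only $O(M\epsilon^{-2}\ln M)$ significant changes occur [3, 15, 22]. We know of no earlier lower bound on price changes for these oracles, beyond what follows from counting calls.

Our lower bound holds for a smaller quantity. Put
$$d(z,z')=\min_{\mu>0}\|z-\mu z'\|_0 .$$
This function is symmetric and satisfies the triangle inequality. The *relaxed count* of a run is $\sum_{j>1}\min_{i<j}d(z^j,z^i)$. Thus the first call is free, rescaling is free, and so is returning to any earlier price vector.

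**New Results:** The first theorem shows that the product $M\epsilon^{-2}$ is unavoidable for both of Jansen's oracles as long as $\epsilon\ge M^{-1/2}$.

**THEOREM 1** *There are absolute constants $C,c>0$ with the following property. Let $\epsilon\in(0,1)$, $0\le t\le\epsilon$ and $Q=\max\{t^2\epsilon^{-4},\epsilon^{-2/3}\}$, and suppose that $M,Q\ge C$. Consider a randomized algorithm that solves $(MPC_\epsilon)$ with probability at least $2/3$, for every instance and every admissible oracle $ABS(p,q,t)$. Then there are a feasible instance and an admissible oracle on which its expected relaxed count is at least*
$$c\,M^2\ln(1+Q/M).$$
*In this instance $B\subset[1/2,3/2]^M$ is a polytope, $f(x)=x$ and $g(x)=e$. For algorithms that use $FEAS(p,q,t)$ instead, the statement holds with $Q=\epsilon^{-2}$, even if $t=0$.*

**THEOREM 2** *Let $\epsilon\in(0,1)$ and $0\le t\le\epsilon/2$. With either oracle, and independently of the width, $(MPC_\epsilon)$ can be solved deterministically*

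*(a) with $O(M\epsilon^{-2})$ calls, $O(M\epsilon^{-2})$ price changes in total, and a coordination overhead of $O(M)$ arithmetic operations per call;*

*(b) with $O(M^2\ln(1+1/(M\epsilon^2)))$ price changes, if the computation between calls is not restricted.*

**COROLLARY 3** *Let $M$ be sufficiently large and $\epsilon$ sufficiently small. For $FEAS$ with $0\le t\le\epsilon/2$, and for $ABS$ with $\epsilon/32\le t\le\epsilon/2$, the optimal worst-case number of price changes is*
$$\Theta\big(M^2\ln(1+1/(M\epsilon^2))\big),$$
*with or without randomization. If $\epsilon\le M^{-2}$, the same is true for the exact solver $ABS(p,q,0)$.*

The last sentence follows because $\epsilon^{-2/3}/M\ge\epsilon^{-1/6}$ in that range.

**Main Ideas:** Suppose that $t=\Theta(\epsilon)$ and $\epsilon\ge M^{-1/2}$. We split the constraints into groups of size $n=\Theta(\epsilon^{-2})$ and hide $\Theta(n)$ random choices in each group. The block solver reuses an old solution while that is admissible, as in [2, 6]. It therefore reveals hidden choices at many price vectors that are far apart. Further, publicly known solutions ensure that these price vectors lie near a subspace $L$. We choose $L$ so that two distant vectors near $L$ must differ in a constant fraction of their coordinates. Each group then costs $\Omega(n^2)$ changes.

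Several ingredients come from earlier work. The subspace is of Kashin's type [10, 14]. Marsden et al. [16] confined informative queries to the neighbourhood of a subspace in order to prove memory lower bounds. Nested intervals, which give the logarithm, go back to Nemirovski and Yudin [17]. To include $t=0$ we use random offsets and forced disclosure, as Obozov and Gasnikov [18] do in their bounds on the number of queries in convex minimization.

## 2 Subspace and hard instances

### 2.1 Subspace

Let $\operatorname{dist}_1$ denote distance in the $\ell_1$ norm.

**LEMMA 4** *There are absolute constants $\alpha,\beta\in(0,1)$ and integers $\kappa\ge2$ and $r_0$ such that the following holds for $r\ge r_0$ and $n=\kappa r$. There are a subspace $L\subset\mathbb R^n$ and vectors $h_1,\dots,h_r\in[-1,1]^n$ such that*

*(a) $\operatorname{dist}_1(v,L)=\|v\|_1$ whenever $\|v\|_0\le\alpha n$;*

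*(b) for every $\theta\in[-1,1]^r$, some probability vector $\pi\in L$ has $h_i^T\pi=\beta\theta_i/\sqrt r$ for all $i$.*

*Proof.* We use a standard consequence of [20, Theorem 5.39]. There is $c_0\in(0,1)$ such that, for $k\le c_0N$, an $N\times k$ matrix $X$ of independent uniform signs satisfies
$$\tfrac12\sqrt N\,\|u\|_2\le\|Xu\|_2\le2\sqrt N\,\|u\|_2\quad\text{for all }u \tag{1}$$
with probability at least $1-2\exp(-c_0N)$.

Put $\kappa=\lceil6/c_0\rceil$. Choose $\zeta,\xi\in(0,1/2)$ with $\zeta(1-\ln\zeta)\le c_0/4$ and $\xi(1-\ln\xi)\le c_0/(2\kappa)$. Draw an $n\times(2r+1)$ sign matrix and multiply each row by its first entry, which does not affect (1). The resulting matrix $A$ has columns $A_0=e,A_1,\dots,A_{2r}$, and its entries outside $A_0$ are independent uniform signs. Let $G$ be the $r\times n$ matrix with rows $A_{r+1}^T,\dots,A_{2r}^T$.

An $n$-set has at most $\exp(\zeta(1-\ln\zeta)n)$ subsets of size at most $\zeta n$, and likewise for $\xi$. Also $2r+1\le c_0n/2$ and $\xi n\le c_0r$. So, except with probability $2\exp(-c_0n/4)+2\exp(-c_0r/2)$, inequality (1) holds for

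- every matrix obtained from $A$ by deleting at most $\zeta n$ rows, and
- every matrix formed by at most $\xi n$ columns of $G$.

For large $r$ we may fix such an $A$. Define
$$L_0=\{x\mid Gx=0,\ e^Tx=0\},\qquad L=L_0+\mathbb Re,\qquad h_i=\tfrac12\big(A_i-(e^TA_i/n)\,e\big).$$

(a) Write $x\in L_0$ as $x'+x''$, where $x'$ keeps the entries of absolute value greater than $\|x\|_1/(\xi n)$. Then $\|x'\|_0\le\xi n$ and $\|x''\|_2\le\|x\|_1/\sqrt{\xi n}$. Moreover,
$$\tfrac12\sqrt r\,\|x'\|_2\le\|Gx'\|_2=\|Gx''\|_2\le2\sqrt n\,\|x''\|_2 .$$
Hence $\|x\|_2\le5\sqrt{\kappa/(\xi n)}\,\|x\|_1$. For $l=x+\mu e\in L$ we have $n|\mu|\le\|l\|_1$ and $\|x\|_1\le2\|l\|_1$, so $\|l\|_2\le11\sqrt{\kappa/(\xi n)}\,\|l\|_1$.

Put $\alpha=\xi/(484\kappa)$. If $v$ has support $S$ with $|S|\le\alpha n$, Cauchy–Schwarz gives $\|l_S\|_1\le\|l\|_1/2$. Therefore $\|v-l\|_1\ge\|v\|_1-\|l_S\|_1+\|l_{S^c}\|_1\ge\|v\|_1$.

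(b) Let $\|u\|_2=1$, and delete the $\lfloor\zeta n\rfloor$ entries of $Au$ of largest absolute value. By (1), some remaining entry has absolute value at least $1/2$. Hence $\|Au\|_1\ge\zeta n/2$. The convex set $A^T[-1,1]^n$ has support function $u\mapsto\|Au\|_1$, so it contains the Euclidean ball of radius $\zeta n/2$. In particular, some $x\in L_0\cap[-1,1]^n$ has $A_i^Tx=\zeta n\theta_i/(2\sqrt r)$ for $1\le i\le r$. Take $\pi=(e+x)/n$ and $\beta=\zeta/4$. ∎

**LEMMA 5** *Let $\pi,\pi'$ be probability vectors, each at $\ell_1$ distance less than $\eta$ from $L$. If $\|\pi-\pi'\|_1\ge4\eta$, then $d(\pi,\pi')>\alpha n$.*

*Proof.* Otherwise $v=\pi-\mu\pi'$ has at most $\alpha n$ nonzero entries for some $\mu>0$. By symmetry we may assume $\mu\le1$. Then $\|v\|_1=\operatorname{dist}_1(v,L)<2\eta$, and $1-\mu=e^Tv<2\eta$. This gives $\|\pi-\pi'\|_1<4\eta$. ∎

### 2.2 Choice of the parameters

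Fix $M,\epsilon,t$ and $Q=\max\{t^2\epsilon^{-4},\epsilon^{-2/3}\}$ as in Theorem 1. With the constant $\Gamma=(512\cdot324/\beta)^2$, set
$$r=\lfloor\min\{M/\kappa,\ Q/\Gamma\}\rfloor,\qquad n=\kappa r,\qquad D=\lfloor\log_\Gamma(Q/r)\rfloor,$$
$$\lambda=4\cdot18^D\epsilon,\qquad\sigma=\lambda\sqrt r/\beta,\qquad\gamma=\epsilon/r .$$
We take $C$ so large that $r\ge\max\{r_0,48\}$. Note that $D\ge1$.

**LEMMA 6** *We have*

*(a) $rD=\Omega(M\ln(1+Q/M))$;*

*(b) $16\lambda\sigma\le t/2+\gamma$;*

*(c) $\epsilon\le\lambda\le\sigma<1/1000$.*

*Proof.* (a) If $Q\le M$, then $r=\Omega(Q)$ and $M\ln(1+Q/M)\le Q$. Otherwise $r=\Omega(M)$, $Q/r\ge1+Q/M$ and $D\ge\frac12\log_\Gamma(Q/r)$.

(b) We have
$$16\lambda\sigma=(256/\beta)\,324^D\epsilon^2\sqrt r\le\tfrac12\Gamma^{D/2}\epsilon^2\sqrt r\le\tfrac12\epsilon^2\sqrt Q .$$
If $Q=t^2\epsilon^{-4}$, the right side is $t/2$. If $Q=\epsilon^{-2/3}$, it is $\epsilon/(2Q)\le\gamma$.

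(c) The first two inequalities are immediate. For the third, use (b) with $t/2+\gamma\le\epsilon$ and $\lambda\ge72\epsilon$. ∎

### 2.3 Terms

We describe a group of $n$ constraints by convex functions of a probability vector $\pi\in\mathbb R^n$, which we call *terms*. Put $y_i(\pi)=(\sqrt r/\beta)\,h_i^T\pi$.

Consider the binary tree of intervals with root $[-1,1]$, in which the children of an interval are its left and right thirds. An interval $I$ of depth $j$ has radius $3^{-j}$, and we denote its centre by $c_I$. Define
$$\psi_{i,I}(\pi)=\lambda\,6^{-j}\big(|y_i(\pi)-c_I|-3^{-j}\big).$$
This function is $\sigma$-Lipschitz in the $\ell_1$ norm, and it is nonpositive when $y_i(\pi)\in I$.

**LEMMA 7** *Let $I$ have depth $j<D$, and let $E$ be the larger of the values $\psi_{i,J}(\pi)$ for the two children $J$ of $I$. Then $E\ge4\epsilon$. Every descendant $J$ of $I$ of depth at least $j+2$ satisfies $\psi_{i,J}(\pi)\le E-2\epsilon$.*

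*Proof.* Put $u=|y_i(\pi)-c_I|$. The children have centres $c_I\pm2\cdot3^{-j-1}$, so
$$E=\lambda6^{-j-1}(u+3^{-j-1})\ge\lambda18^{-D}=4\epsilon .$$
A deeper descendant satisfies $\psi_{i,J}(\pi)\le\lambda6^{-j-2}(u+3^{-j})\le E/2\le E-2\epsilon$. ∎

For each index $i\in\{1,\dots,r\}$ choose a path $[-1,1]=I_{i,0}\supset I_{i,1}\supset\dots\supset I_{i,D}$ in the tree, and offsets $o_{i,1},\dots,o_{i,D}\in\{0,\gamma,\dots,(r-1)\gamma\}$. At each level there are $2r$ possible pairs of a child and an offset. All pairs are chosen uniformly and independently. There are three kinds of terms:

- the *public* terms $\frac14\operatorname{dist}_1(\pi,L)$ and $\psi_{i,[-1,1]}$ for $1\le i\le r$;
- the *hidden* terms $\psi_{i,I_{i,j}}-o_{i,j}$ for $1\le i\le r$ and $1\le j\le D$;
- the *constant* term $3\epsilon$.

### 2.4 Instances

On probability vectors, each term is a maximum of finitely many linear functions $a^T\pi$ with $\|a\|_\infty\le1/4$. For the distance term, linear programming duality lets us take the vertices of $L^\perp\cap[-1/4,1/4]^n$. For the other terms we expand the absolute value, if there is one, and write constants as multiples of $e^T\pi$. This gives $\|a\|_\infty\le\sigma+\lambda+\epsilon<1/4$.

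With each such $a$ we associate the *column* $(1+2\epsilon)e-a\in[1/2,3/2]^n$. The cheapest column of a term $\psi$ at prices $\pi$ then costs $1+2\epsilon-\psi(\pi)$.

Let $P^+$ be the convex hull of the columns of all terms. Define $P^-$ in the same way without the constant term.

**LEMMA 8** *The polytope $P^+$ contains $(1-\epsilon)e$. No $x\in P^-$ satisfies $x\le(1+\epsilon)e$.*

*Proof.* The first point is the column of the constant term. For the second claim, Lemma 4(b) gives a probability vector $\pi\in L$ with $y_i(\pi)\in I_{i,D}$ for all $i$. Every public or hidden term is nonpositive at $\pi$. Hence $\pi^Tx\ge1+2\epsilon$ on $P^-$. ∎

Form $\lfloor M/n\rfloor$ groups of $n$ coordinates with independent hidden choices, and fix any remaining coordinates to $1$. Let $B^+$ be the product of the polytopes $P^+$ of the groups. Let $B^b$ be the same product with $P^-$ in group $b$. With $f(x)=x$ and $g(x)=e$, the instance $B^+$ is feasible. On $B^b$, the only correct output is a report of infeasibility.

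## 3 Our block solver

The solver treats each group separately. For every index $i$ it keeps a number $j_i$ of *disclosed* levels, initially $0$. The index is *open* if $j_i<D$. For an open index, the solver also keeps a set of fewer than $r$ *rejected* pairs at level $j_i+1$, initially empty.

A *candidate* is a function $\psi_{i,J}-o$, where $i$ is open, $J$ is a child of $I_{i,j_i}$, and the pair $(J,o)$ has not been rejected. A *test* of this candidate *succeeds* if $(J,o)$ is the hidden pair of that level. Otherwise the pair is rejected. After a success, or after the $r$-th rejection at a level, the level is disclosed: $j_i$ increases by one and the set of rejected pairs is emptied.

The group is *complete* if it has no open index. The *known* terms are the public terms, the hidden terms of disclosed levels and, once the group is complete, the constant term.

If all prices of the group are zero, the solver returns a fixed public column. Otherwise it normalizes them to a probability vector $\pi$ and proceeds as follows on $B^+$. All values are taken at $\pi$, and ties are broken lexicographically.

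> (1) **while** some candidate exceeds every known term by more than $t/2$ **do**
>
> &emsp;(1.1) test a candidate $\psi$ of largest value;
>
> &emsp;(1.2) **if** this test succeeds, **then** keep testing candidates of value greater than $\psi(\pi)-\gamma$ until none is left;
>
> (2) return a cheapest column among those of the known terms.

If a test in (1.1) succeeds, we say that the call is a *hit with term $\psi$* for this group. The loop then ends after (1.2).

### 3.1 Admissibility of the answers

Each child has $r$ offsets, all smaller than $\epsilon$, and fewer than $r$ pairs are rejected. So an open index $i$ always has a candidate of value greater than $E-\epsilon$, where $E$ is as in Lemma 7 for $I=I_{i,j_i}$. That lemma now gives the following property.

> $(*)$ At every $\pi$, the largest candidate of an open index $i$ exceeds $3\epsilon$. It also exceeds $\psi_{i,J}(\pi)+\epsilon$ for every descendant $J$ of $I_{i,j_i}$ of depth at least $j_i+2$.

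In particular, the value of any term that is not yet known is at most the value of the largest candidate.

On $B^b$ we use the same procedure until group $b$ becomes complete. From that call on, the solver returns an exact minimizer of $p^Tx$ over $B^b$.

**LEMMA 9** *On each of these instances $B$, the answers satisfy $p^T\hat x\le(1+t)\min_{x\in B}p^Tx$. They also satisfy $p^T\hat x\le e^Tp$ whenever some point of $B$ does.*

*Proof.* Consider one group of $B^+$. When the loop ends, $(*)$ shows that no term exceeds the largest known term by more than $t/2$. So the returned column costs at most $\min_{P^+}\pi^Tx+t/2$. This minimum lies between $1/2$ and $1-\epsilon$. The cost is therefore at most $(1+t)\min_{P^+}\pi^Tx$, and also at most $1$. Multiply by the total price of the group and sum over the groups.

On $B^b$, the answers given before group $b$ is complete belong to $B^b\subset B^+$, so the same bounds apply. Later answers are exact. ∎

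Since $g(x)=e$, the solver is an admissible $ABS(p,q,t)$. If it reports failure whenever $p^T\hat x>e^Tp$, it is an admissible $FEAS$ oracle for every tolerance.

### 3.2 Distance between hits

**LEMMA 10** *Let $\pi$ and $\pi'$ be the normalized prices of a group at two different hits. Then $d(\pi,\pi')>\alpha n$.*

*Proof.* Let the earlier hit be at $\pi$ with term $\psi$, and the later one at $\pi'$ with term $\psi'$.

At the end of the earlier call, every candidate has value at most $\psi(\pi)-\gamma$, and $\psi'$ is not yet known. By $(*)$, we have $\psi'(\pi)\le\psi(\pi)-\gamma$. At the later call $\psi$ is known, so $\psi'(\pi')>\psi(\pi')+t/2$. The function $\psi'-\psi$ is $2\sigma$-Lipschitz, and Lemma 6(b) gives
$$\|\pi-\pi'\|_1>\frac{t/2+\gamma}{2\sigma}\ge8\lambda .$$

Next we show that both vectors are close to $L$. The term of a hit exceeds all public terms. If $\psi$ has index $i$ and $y=y_i(\pi)$, then
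$$\lambda(|y|-1)<\psi(\pi)\le\lambda(|y|+1)/6 .$$
Hence $|y|<7/5$ and $\psi(\pi)<\lambda/2$. Comparison with the distance term gives $\operatorname{dist}_1(\pi,L)<2\lambda$. The same holds for $\pi'$. Now apply Lemma 5 with $\eta=2\lambda$. ∎

## 4 Analysis of the lower bound

Run the algorithm on $B^+$, and let $H_b$ be the number of hits for group $b$. Expectations are taken over the hidden choices and the algorithm's coins.

**LEMMA 11** *For every group $b$, we have $\mathbb E H_b\ge rD/24$.*

*Proof.* With the same coins and hidden choices, the runs on $B^+$ and $B^b$ agree until group $b$ becomes complete. The algorithm reports infeasibility with probability at most $1/3$ in the first run and at least $2/3$ in the second. So group $b$ becomes complete with probability at least $1/3$. The number $Z$ of levels disclosed in this group therefore satisfies
$$\mathbb EZ\ge rD/3 .$$

Let $X$ and $Y$ count the tests of this group in (1.1) and (1.2), respectively. Their sum is at most $r^2D$. Before a test, condition on the coins, on the other groups, and on all earlier test outcomes and disclosures. These determine the run so far and the candidate to be tested. The hidden pair of its level is still uniform among the pairs that have not been rejected. So the test succeeds with conditional probability between $1/(2r)$ and $1/r$. Summing over the tests in (1.1) gives
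$$\mathbb EX\le2r\,\mathbb EH_b .$$

Now consider a hit with term $\psi$. Just before its successful test, $\psi$ is a largest candidate. By $(*)$, every candidate created later in this call has value less than $\psi(\pi)-\epsilon$ and is not tested. So (1.2) tests only candidates that already existed, with values in $(\psi(\pi)-\gamma,\psi(\pi)]$. For each index and child, at most one offset gives such a value. Hence $Y\le2rH_b$.

Each disclosure is caused by one success or by $r$ rejections. Therefore
$$\mathbb EZ\le\frac2r\,\mathbb E(X+Y)\le8\,\mathbb EH_b .\qquad∎$$

*Proof of Theorem 1.* Join each call after the first to an earlier call that attains its minimum in the relaxed count. This gives a tree whose total $d$-length is the relaxed count. The length of an edge is at least the sum, over the groups, of the $d$-distances between the prices restricted to each group.

Fix a group $b$ and measure the edges by its prices only. A walk around the tree of all calls up to its last hit uses each edge twice and visits all $H_b$ hits. By Lemma 10 and the triangle inequality, this tree has length at least $(H_b-1)\alpha n/2$.

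Since $r\ge48$, Lemma 11 gives $\mathbb EH_b-1\ge rD/48$. The expected relaxed count is therefore at least
$$\Big\lfloor\frac Mn\Big\rfloor\cdot\frac{\alpha n}2\cdot\frac{rD}{48}\ge\frac{\alpha MrD}{192}.$$
By Lemma 6(a), this is $\Omega(M^2\ln(1+Q/M))$. Some fixed choice of the hidden pairs attains at least this expectation. For $FEAS$, use the construction with $t=\epsilon$. Then $Q=\epsilon^{-2}$, and Lemma 9 makes the answers admissible for every tolerance. ∎

**Remark:** Replacing each column $x$ by $2e-x$ gives the same bounds for pure covering, with a solver that maximizes $q^Tx$ to within a factor $1+t$. The proof of Lemma 9 carries over because it bounds the additive error.

## 5 A matching approximation algorithm

We combine a shifted logarithmic potential, related to those in [7, 9], with lazy price updates as in [3, 22]. It suffices to treat $FEAS$ with $t=\epsilon/2$. Put $N=2M$ and $\delta=\epsilon/18$, and define the slack vector
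$$s(x)=\big(e-f(x)/(1+t),\ \ (1+t)g(x)-e\big)\in\mathbb R^N .$$
Its components are concave. Every answer $\hat x$ at prices $z$ satisfies $z^Ts(\hat x)\ge0$. A point with $s(x)\ge-(\epsilon/3)e$ solves $(MPC_\epsilon)$, because $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$ and $(1-\epsilon/3)/(1+\epsilon/2)\ge1-\epsilon$.

Let $\omega_m=-1$ for packing coordinates and $\omega_m=1$ for covering coordinates. Nonnegativity of $f$ and $g$ gives $\omega_ms_m(x)\ge-1$.

### 5.1 Potential function and price vectors

The following procedure starts from a vector $z^0\ge0$. It maintains a positive vector $y$ and a delayed copy $\tilde y$. Absolute values of vectors are taken componentwise.

> (1) $y_m:=\tilde y_m:=(1+\delta\omega_m)/(1+z^0_m)$ for all $m$;
>
> (2) **repeat**
>
> &emsp;(2.1) call the oracle with prices $z_m=\max\{1/\tilde y_m-1,0\}$ to obtain $\hat x$;
>
> &emsp;(2.2) **if** the oracle fails, report infeasibility and stop; **if** $s(\hat x)\ge0$, return $\hat x$ and stop;
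>
> &emsp;(2.3) $a_m:=s_m(\hat x)$ if $z_m>0$, and $a_m:=\min\{s_m(\hat x),0\}$ otherwise; $u:=a+\delta|a|$;
>
> &emsp;(2.4) $y:=y+\tau u$, with the largest $\tau$ that keeps $|y-\tilde y|\le(\delta/2)\tilde y$;
>
> &emsp;(2.5) *reset* $\tilde y_m:=y_m$ for each $m$ with $|y_m-\tilde y_m|=(\delta/2)\tilde y_m$.

Both outputs in (2.2) are correct. Otherwise $u\ne0$, so $0<\tau<\infty$ and at least one reset occurs. A price changes only when its coordinate is reset.

We have $a\le s(\hat x)$ and $\omega_ma_m\ge-1$. The latter implies $|a_m|\le\omega_ma_m+2$, and so
$$u_m\le(1+\delta\omega_m)a_m+2\delta. \tag{2}$$

**LEMMA 12** *Suppose that the procedure has made $R$ resets, in steps with answers $\hat x^j$ and lengths $\tau_j$. The last step may be shortened. Then, for every $z^*\ge0$,*
$$\frac{\delta^2R}5\le\|z^*-z^0\|_2^2+\sum_j\tau_j\Big(s(\hat x^j)^Tz^*+3\delta\big(N+\|z^*\|_1\big)\Big).$$

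*Proof.* Put $w_m=1/y_m$, $\tilde w_m=1/\tilde y_m$ and $w^*_m=(1+z^*_m)/(1+\delta\omega_m)$. We use the potential
$$\Phi(y)=\sum_m\phi(w_m^*y_m),\qquad\phi(v)=v-1-\ln v\ge0 .$$
Since $\phi(v)\le(v-1)^2/v$, its initial value is at most $\|z^*-z^0\|_2^2$. While $y$ moves with velocity $u$, the derivative of $\Phi$ is $u^Tw^*-u^Tw$.

By (2) and $a\le s(\hat x)$,
$$u^Tw^*\le a^Te+s(\hat x)^Tz^*+3\delta(N+\|z^*\|_1).$$
If $z_m=0$, then $a_m\le0$ and $\tilde w_m\le1$. Hence $a^T(\tilde w-e)\ge z^Ts(\hat x)\ge0$. Also $|w-\tilde w|\le(\delta/2)w$ throughout the step. Therefore
$$u^Tw\ge a^T\tilde w+(\delta/2)|a|^Tw\ge a^Te+(\delta/2)|a|^Tw .$$
Subtract these inequalities and integrate over all steps. As $\Phi\ge0$, the right side of the lemma is at least $(\delta/2)\int|a|^Tw$.

The total variation of the numbers $\ln y_m$ is at most $(1+\delta)\int|a|^Tw$. Each reset accounts for a variation of at least $\ln(1+\delta/2)\ge\delta/(2+\delta)$. The claim follows from $2(1+\delta)(2+\delta)\le5$. ∎

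*Proof of Theorem 2(a).* Start from $z^0=0$ and stop when $\sum_j\tau_j=1/\delta$, shortening the last step if necessary. Lemma 12 with $z^*=0$ gives $R\le15N/\delta^2$. There are at most $R+1$ calls and $N+R$ price changes. Each step takes $O(M)$ operations, apart from evaluating $f,g$ and accumulating the output.

Return $x=\delta\sum_j\tau_j\hat x^j\in B$. By (2), the final vector $y$ satisfies
$$0<y_m\le(1+\delta\omega_m)\Big(1+\sum_j\tau_js_m(\hat x^j)\Big)+2 .$$
Thus $\sum_j\tau_js_m(\hat x^j)\ge-4$. Concavity gives $s_m(x)\ge-4\delta\ge-\epsilon/3$. ∎

### 5.2 High accuracy

For $M\epsilon^2\ge1$, part (b) of Theorem 2 follows from part (a). Assume now that $M\epsilon^2<1$, and put $\varrho=\delta\sqrt{N/5}$. For a nonempty compact convex set $K\subset\mathbb R^N$ define
$$F_K(z)=\exp\big(-3\operatorname{dist}_2(z,K)^2/\varrho^2\big),\qquad W(K)=\int_{\mathbb R^N}F_K(z)\,dz .$$
Up to scaling, $W$ is the Wills functional [8]. Related potentials based on enlarged bodies are used in [12]. The function $F_K$ is log-concave, and we denote its centroid by $c(K)$.

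We use Grünbaum's inequality for log-concave densities [13, Lemma 5.12]: a halfspace that contains the centroid carries at least the fraction $\exp(-1)$ of the mass.

**LEMMA 13** *Let $K'\subset K$ be nonempty compact convex sets with $\operatorname{dist}_2(c(K),K')\ge\varrho$. Then $W(K')\le\frac34W(K)$.*

*Proof.* Choose a unit vector $v$ with $v^T(k-c(K))\ge\varrho$ for all $k\in K'$. Let $U=\{z\mid v^T(z-c(K))\le0\}$. For $z\in U$ and $k\in K'$,
$$\|z+\varrho v-k\|_2^2\le\|z-k\|_2^2-\varrho^2 .$$
Hence $F_{K'}(z)\le\exp(-3)F_{K'}(z+\varrho v)$ on $U$. Outside $U$ we use $F_{K'}\le F_K$ and Grünbaum's inequality. Together these give
$$W(K')\le\exp(-3)\,W(K')+(1-\exp(-1))\,W(K),$$
which implies the claim. ∎

*Proof of Theorem 2(b).* Let $\Delta=\{z\ge0\mid\|z\|_1=N\}$, and maintain
$$K=\{z\in\Delta\mid z^Ts(\hat x)\le-\epsilon N/3\text{ for all answers }\hat x\text{ so far}\}.$$
While $K\ne\emptyset$, run a *phase*: start the procedure of Section 5.1 from the positive part $z^0$ of $c(K)$, and continue until at least $N$ resets have occurred. A stop in (2.2) ends the whole algorithm. A phase makes at most $3N$ price changes, including its first call.

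Let $K'$ be the set after a phase, and let $z^*\in K'$. Since $\epsilon/3=6\delta$, each summand in Lemma 12 is nonpositive. Hence
$$\|z^*-c(K)\|_2\ge\|z^*-z^0\|_2\ge\varrho .$$
By Lemma 13, either $K'$ is empty or $W(K')\le\frac34W(K)$.

Put $\nu=\int_{\mathbb R}\exp(-3v^2/\varrho^2)\,dv\ge\varrho$. A point has $W=\nu^N$, and a unit cube has $W=(1+\nu)^N$. The simplex $\Delta$ is covered by $\binom{2N}N\le4^N$ unit cubes. So
$$\nu^N\le W(K)\le4^N(1+\nu)^N$$
as long as $K\ne\emptyset$. The number of phases is therefore $O(N\ln(4+4/\varrho))=O(M\ln(1+1/(M\epsilon^2)))$, which gives the stated number of price changes.

When $K$ is empty, every $z\in\Delta$ has $z^Ts(\hat x)>-\epsilon N/3$ for some answer $\hat x$. By the minimax theorem, a convex combination of the vectors $s(\hat x)$ is at least $-(\epsilon/3)e$. By concavity, the same combination of the answers solves $(MPC_\epsilon)$. ∎

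## 6 Concluding Remarks

The iteration bound of [9] allows $O(M^2\epsilon^{-2}\ln(M\epsilon^{-1}))$ price changes. With the oracles of that paper and $\epsilon\ge M^{-1/2}$, this can be reduced to $O(M\epsilon^{-2})$ and no further, even for pure packing instances of constant width. In particular, no algorithm for these oracles makes only $M^{1+o(1)}\epsilon^{-2+c}$ changes for a fixed $c>0$. A method that saves calls must change more prices per call.

Two limits of the result should be noted. First, for exact block solvers our lower bound excludes $M\operatorname{polylog}(M/\epsilon)$ changes, but it does not match Theorem 2 at moderate accuracy. Second, we count changes of individual prices. An interface that alters many prices in one implicit operation, other than rescaling or restoring an earlier vector, is not covered.

## References

[1] Allen-Zhu, Z. and Orecchia, L. (2019). Nearly linear-time packing and covering LP solvers, *Mathematical Programming*, 175: 307-353.

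[2] Braun, G., Pokutta, S., and Zink, D. (2017). Lazifying conditional gradient algorithms, *Proceedings of ICML 2017*.

[3] Chekuri, C. and Quanrud, K. (2017). Near-linear time approximation schemes for some implicit fractional packing problems, *Proceedings of SODA 2017*.

[4] Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

[5] Diedrich, F. and Jansen, K. (2007). Faster and simpler approximation algorithms for mixed packing and covering problems, *Theoretical Computer Science*, 377: 181-204.

[6] Fleischer, L. (2000). Approximating fractional multicommodity flow independent of the number of commodities, *SIAM Journal on Discrete Mathematics*, 13: 505-520.

[7] Grigoriadis, M.D. and Khachiyan, L.G. (1996). Coordination complexity of parallel price-directive decomposition, *Mathematics of Operations Research*, 21: 321-340.

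[8] Hadwiger, H. (1975). Das Wills'sche Funktional, *Monatshefte für Mathematik*, 79: 213-221.

[9] Jansen, K. (2004). Approximation algorithms for mixed fractional packing and covering problems, *Proceedings of IFIP TCS 2004*.

[10] Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41: 334-351.

[11] Klein, P. and Young, N.E. (2015). On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms, *SIAM Journal on Computing*, 44: 1154-1172.

[12] Liu, A., Paes Leme, R., and Schneider, J. (2021). Optimal contextual pricing and extensions, *Proceedings of SODA 2021*.

[13] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30: 307-358.

[14] Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory*, 56: 3491-3501.

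[15] Mądry, A. (2010). Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms, *Proceedings of STOC 2010*.

[16] Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory, *Proceedings of COLT 2022*, arXiv:2203.15260.

[17] Nemirovski, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[18] Obozov, M. and Gasnikov, A. (2026). Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.

[19] Vaidya, P.M. (1996). A new algorithm for minimizing convex functions over convex sets, *Mathematical Programming*, 73: 291-341.

[20] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, in: *Compressed Sensing: Theory and Applications*, Cambridge University Press, 210-268.

[21] Young, N.E. (2001). Sequential and parallel algorithms for mixed packing and covering, *Proceedings of FOCS 2001*, 538-546.

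[22] Young, N.E. (2014). Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs, arXiv:1407.3015.
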